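\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly $1/\delta$ Convex Subproblems Are Necessary for\\ Difference-of-Convex Optimization at Small Constant Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the oracle complexity of structured non-smooth non-convex optimization depends on the radius $\delta$ in $(\delta,\epsilon)$-stationarity. Consider first a difference $f_2-f_1$ of convex $L$-Lipschitz functions with initial gap $\Delta$, and put $Q=\Delta/(\delta\epsilon)$. The proximal difference-of-convex algorithm finds a $(\delta,\epsilon)$-critical point in $O(1+Q)$ steps. We prove that this is nearly optimal, even when $\epsilon$ is a small constant and only $\delta$ tends to zero. For every $\theta\in(0,1)$ there is $\Lambda=e^{O(1/\theta)}$ such that, if $\epsilon\le L/\Lambda$ and $Q\ge\Lambda$, every randomized algorithm needs more than $Q^{1-\theta}/\Lambda$ queries in some dimension polynomial in $Q$. One query may minimize $f_1+q$ or $f_2+q$ exactly, for any closed strongly convex $q$. The same bound, up to a factor of two, holds for chain-rule stationary points of $h(g(x))$, where $g$ is a known linear map and $h$ is a non-convex $O(L)$-Lipschitz function with an exact proximal oracle.
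\end{abstract}

\section{Introduction}
The subject of this note is the compositional problem
\begin{equation}\label{eq:comp}
\min_{x\in\R^d} f(x):=h(g(x)),
\end{equation}
with $g$ smooth and $h$ Lipschitz, and in particular the difference-of-convex (DC) problem
\begin{equation}\label{eq:dc}
\min_{x\in\R^d} f(x):=f_2(x)-f_1(x),
\end{equation}
with $f_1$ and $f_2$ convex and $L$-Lipschitz. Throughout, $f(0)-\inf f\le\Delta$.

Yao, Lin and Yang \cite{YLY} gave proximal methods for both structures. Their ideal target is a point with a subgradient of norm at most $\epsilon$. Pointing to black-box lower bounds, they relax this target and allow subgradients to be taken up to a distance $\delta$ away. Their method for \eqref{eq:comp} then pays a factor $1/\delta$, as does the proximal DC algorithm for \eqref{eq:dc}. However, black-box lower bounds do not apply to methods that solve proximal subproblems. One could also hope to do much better on \eqref{eq:dc}. If either component has a Lipschitz gradient, no relaxation is needed. In general, the slope of $f$ along a line has total variation at most $4L$, which suggests that extrapolation could replace long sequences of short steps. So it is natural to ask whether, for fixed $\epsilon$, structure reduces the factor $1/\delta$ to a power of $\log(1/\delta)$, or removes it.

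Our main result (Theorem~\ref{thm:main}) shows that it does neither. Let $\theta\in(0,1)$, and suppose that $L/\epsilon$ and $\Delta/(\delta\epsilon)$ are at least a constant $\Lambda=e^{O(1/\theta)}$. In a dimension polynomial in $\Delta/(\delta\epsilon)$, every randomized algorithm needs more than
\[
\frac1\Lambda\Big(\frac{\Delta}{\delta\epsilon}\Big)^{1-\theta}
\]
queries to find a $(\delta,\epsilon)$-critical point of \eqref{eq:dc}. A query may solve an arbitrary strongly convex regularization of $f_1$ or $f_2$ exactly. The bound therefore covers proximal, prox-linear and bundle methods, with or without momentum and extrapolation. With fewer queries, an algorithm cannot even come within distance $\Delta/(\Lambda\epsilon)$ of such a point. The proximal DC algorithm uses $O(\Delta/(\delta\epsilon))$ queries, so its exponent is the best that holds for all accuracies. We do not determine the exact exponent for a given value of $L/\epsilon$.

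Our second result (Theorem~\ref{thm:prox}) transfers the bound to the chain-rule $(\delta,\epsilon)$-stationary points of \cite{YLY}, for a linear $g$ and an exact global proximal oracle for the non-convex function $h$. In both results, the gap $\Delta$ replaces the boundedness assumptions that \cite{YLY} place on the inner and outer functions.

The hard instance encodes a counter with $n\approx\log(1/\delta)$ digits, one at each length scale. Every digit contributes a constant to the gradient, in its own block of variables, so the Lipschitz constant is of order $\sqrt n$. In an ordinary counter only one digit is ready to move, which would force $\epsilon/L\to0$. The main ingredient is a counter in which \emph{a constant fraction of the digits can move in every non-final state}, although every route to the end is exponentially long.

\section{Related Works}

\textbf{Non-smooth non-convex problems.} Goldstein $(\delta,\epsilon)$-stationary points of Lipschitz functions can be found with $O(\Delta L^2/(\delta\epsilon^3))$ gradients \cite{Zhang20,CMO}. Kornowski \cite{Kor26a} proved a matching lower bound for zero-respecting first-order methods, and this is the result closest to ours. It assumes $\epsilon\le c\,\delta L^2/\Delta$, that is, $\Delta/(\delta\epsilon)\le c(L/\epsilon)^2$. So it does not allow $\delta\to0$ at fixed accuracy. The smooth chain of \cite{CDHS} has the same restriction, because a chain of length $Q$ has gradients of order $\epsilon\sqrt Q$. The exponential bounds in \cite{Kor26b,DingYuan} and the impossibility result in \cite{Jordan} concern deterministic methods and general Lipschitz functions. On DC functions, deterministic methods have dimension-free rates \cite{KongLewis}. Approaching an $\epsilon$-stationary point is known to be hard with local oracles \cite{KS}, including on certain DC programs \cite{TianSo}. Our oracle is not local.

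\textbf{Difference-of-convex problems.} The proximal DC algorithm goes back to \cite{SSC}, and a line search was added to the DC algorithm in \cite{AFV}. Nearly critical points were introduced in \cite{SunSun} and are the target of the prox-linear method in \cite{YLY}. The worst-case examples of \cite{AKZ,GT} show that the standard analysis of the DC algorithm is tight, but they are specific to that algorithm. Tight bounds for weakly convex functions with a subgradient oracle are in \cite{LiPan}. We know of no earlier oracle lower bound for \eqref{eq:dc} that is polynomial in $1/\delta$ when $L$, $\Delta$ and $\epsilon$ are fixed.

\textbf{Lower bound techniques.} Hiding random directions behind flat regions, so that proximal steps cannot detect them, is an idea of Woodworth and Srebro \cite{WS}. We handle unbounded queries with a radial cutoff, in the manner of \cite{CDHS}. Counters with geometrically decreasing weights are classical \cite{KM}, and such weights are used in \cite{FGHS} to keep later variables from disturbing earlier ones. The counter of Lemma~\ref{lem:counter} and its convex realization appear to be new.

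\section{Notations and Preliminaries}
Norms are Euclidean and $B$ is the closed unit ball. For a Lipschitz function $\phi$, we write $\partial\phi$ for the Clarke subdifferential, which is the usual one when $\phi$ is convex. We put
\[
\partial_\delta\phi(x):=\conv\bigcup_{y\in x+\delta B}\partial\phi(y),\qquad
\prox_{\mu\phi}(x):=\argmin_y\Big\{\phi(y)+\frac1{2\mu}\|y-x\|^2\Big\}.
\]
Limiting subgradients would give the same set $\partial_\delta\phi(x)$.

We use two standard facts. If $\psi$ is convex with a $1$-Lipschitz gradient, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle\ge\tfrac12\|\nabla\psi(y')-\nabla\psi(y)\|^2.
\end{equation}
If $\phi$ is finite and convex and $\bar\phi(u):=\min_v\phi(v,u)$ is attained at $v$, then \cite[Theorem 10.13]{RW}
\begin{equation}\label{eq:marg}
\partial\bar\phi(u)=\{\xi:(0,\xi)\in\partial\phi(v,u)\}.
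\end{equation}

A randomized algorithm chooses each query, and its output, as a measurable function of a random seed and of the earlier answers. It knows all problem parameters, and we take it to be defined on every sequence of answers.

\section{Difference-of-Convex Outer Function}
We first treat \eqref{eq:dc} in the following setting.

\begin{assumption}\label{asm:dc}
The functions and the oracle satisfy the following conditions.
\begin{itemize}
\item[1.] $f_1,f_2:\R^d\to\R$ are convex and $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\item[2.] A query consists of a component $f_\bullet\in\{f_1,f_2\}$ and a closed proper convex function $q$ that is strictly convex on its domain and satisfies $q(x)-L\|x\|\to\infty$ as $\|x\|\to\infty$. The oracle returns the unique minimizer $z$ of $f_\bullet+q$, with the values and subdifferentials of $f_1$ and $f_2$ at $z$.
\end{itemize}
\end{assumption}

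Every closed proper strongly convex $q$ is allowed. The indicator of a point gives the first-order oracle. The choice $q(z)=\min\{\|x-\bar x\|^2/(2\mu):Ax+b=z\}$ gives the proximal mapping of $x\mapsto f_\bullet(Ax+b)$ for any $A$ and $b$, which is the oracle of \cite[Assumption 5.1]{YLY}.

\subsection{Targeted solution}
\begin{definition}
A point $x$ is \emph{$(\delta,\epsilon)$-critical} if there are $x',x''\in x+\delta B$, $\xi_1\in\partial f_1(x')$ and $\xi_2\in\partial f_2(x'')$ with $\|\xi_1-\xi_2\|\le\epsilon$. It is \emph{weakly $(\delta,\epsilon)$-critical} if $\dist(0,\partial_\delta f_2(x)-\partial_\delta f_1(x))\le\epsilon$.
\end{definition}

The case $\delta=0$ gives $\epsilon$-critical points, and $\delta=\epsilon$ gives the nearly $\epsilon$-critical points of \cite{SunSun,YLY}. Both $(\delta,\epsilon)$-critical points and Goldstein $(\delta,\epsilon)$-stationary points of $f$ are weakly $(\delta,\epsilon)$-critical. We prove the lower bound for this weakest notion. For comparison, we recall the standard upper bound.

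\begin{proposition}\label{prop:upper}
Under Assumption~\ref{asm:dc}, the proximal DC algorithm finds a $(\delta,\epsilon)$-critical point in at most $1+\Delta/(\delta\epsilon)$ iterations, each using two queries.
\end{proposition}
\begin{proof}
Let $\mu=\delta/\epsilon$ and start at $0$. At $x$, take $\xi_1\in\partial f_1(x)$ and $x^+=\prox_{\mu f_2}(x+\mu\xi_1)$. Then $\xi_2:=\xi_1-(x^+-x)/\mu\in\partial f_2(x^+)$. If $\|x^+-x\|\le\delta$, then $x$ is $(\delta,\epsilon)$-critical. Otherwise, convexity gives $f(x^+)-f(x)\le\langle\xi_2-\xi_1,x^+-x\rangle<-\delta\epsilon$.
\end{proof}

\subsection{Hard instance}

\paragraph{The counter.}
Fix integers $k\ge4$ and $n\ge2$, and let $m=\lceil n/k\rceil$. Then $2m\le n\le km$. We consider words $\sigma$ of length $|\sigma|\le n$ with digits in $\{0,\dots,k\}$. A word of length $n$ is a \emph{leaf}, and represents a state of the counter. A non-empty word whose last digit is not $0$ is a \emph{key}, and its length is its \emph{level}. Let $\cK$ be the set of keys, so that $|\cK|\le(k+1)^n$. For a key $\nu=\sigma j$ we write $\nu^-=\sigma$. The one-letter key $1$ is denoted by $\nu_*$.

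Define the \emph{height} $H$ and the \emph{time} $T$ of a word by $H(\emptyset)=n$, $T(\emptyset)=0$ and
\[
H(\sigma j)=\begin{cases}H(\sigma)-1,&j<k,\\ H(\sigma)+1,&j=k,\end{cases}
\qquad T(\sigma j)=T(\sigma)+j\,k^{H(\sigma)}.
\]
Thus $T$ is a base-$k$ expansion in which a saturated digit raises the place values after it. Note that $T(\nu_*)=k^n$. A leaf $\ell$ \emph{opens} the key $\sigma j$ if
\[
\ell\text{ begins with the word }\sigma(j-1)\qquad\text{and}\qquad T(\sigma j)\le T(\ell)+k^{2m}.
\]
A leaf opens at most one key at each level.

\begin{lemma}\label{lem:counter}
A leaf with first digit $0$ either opens $\nu_*$ or opens at least $m$ keys.
\end{lemma}
\begin{proof}
Suppose that $\ell$ has first digit $0$ and does not open $\nu_*$. Then $T(\ell)<k^n$. Let $\ell^i$ be the prefix of length $i$. The heights $H(\ell^0),\dots,H(\ell^n)$ form a walk with steps $\pm1$ from $n$ to $2U$, where $U$ is the number of up-steps. An up-step that lands at height $\eta$ adds $k\cdot k^{\eta-1}=k^\eta$ to the time, so $\eta<n$. If step $i$ goes down from height $\eta$, then increasing the last digit of $\ell^i$ by one gives a key with time $T(\ell^i)+k^\eta$. This key is opened by $\ell$ in two cases:
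\begin{itemize}
\item[(a)] the walk later returns to height $\eta$, since the first return is an up-step and adds $k^\eta$;
\item[(b)] $\eta\le2m$.
\end{itemize}
Each up-step to a height $\eta$ is the first return after the last preceding down-step from $\eta$. That down-step exists because $\eta<n$. This gives $U$ distinct down-steps of type (a), which suffices if $U\ge m$. If $U<m$, then for each $\eta\in\{2U+1,\dots,2m\}$ the last visit to $\eta$ is followed by a down-step of type (b) that is not of type (a). The total is at least $U+2(m-U)\ge m$.
\end{proof}

\paragraph{A smooth encoding.}
Fix three $C^\infty$ functions on $\R$:
\begin{itemize}
\item $\chi$ has values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$;
\item $\varphi$ has values in $[0,\pi/2]$, equals $0$ on $(-\infty,1/2]$, and equals $\pi/2$ on $[1,\infty)$;
\item $\rho$ is convex, vanishes on $(-\infty,1]$, and has $\rho'=2$ on $[2,\infty)$.
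\end{itemize}
Put $\gamma(u)=\int_0^u\chi$, so that $|\gamma(u)|\le\min\{|u|,2\}$. We have $0\le\rho'\le2$ and $|\rho(\zeta)-\zeta\rho'(\zeta)|\le4$, and $\rho''$ vanishes outside $[1,2]$.

Below, $C$ is an absolute constant and $C_k$ is a quantity bounded by a fixed power of $k$. Both may change from line to line, and neither depends on $n$. Let $C_0$ be an absolute constant that is large compared with every $C$ in the proofs of Lemmas~\ref{lem:amp} and~\ref{lem:deriv}. Those constants do not depend on $C_0$. Set
\[
\lambda=\frac1{C_0k},\qquad r_i=\lambda^i,\qquad M=16k^2,\qquad \kappa=\frac{\lambda r_n}{Mn},\qquad \alpha=\frac1{72M|\cK|}.
\]

Define $\omega=(\omega_0,\dots,\omega_k):\R^k\to\R^{k+1}$ by
\[
\omega_j(u)=\cos\varphi(u_{j+1})\prod_{l=1}^{j}\sin\varphi(u_l),
\]
where the cosine is omitted for $j=k$. These are spherical coordinates, whose Jacobian has orthogonal columns of norm at most one. Hence $\omega\ge0$, $\|\omega\|=1$, $\|D\omega\|\le C$ and $\|D^2\omega\|\le C_k$.

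Let $w=(w_\nu)_{\nu\in\cK}$. We write $w^\sigma=(w_{\sigma1},\dots,w_{\sigma k})$, and $w_{[i]}$ for the coordinates at level $i$. Starting from $a_\emptyset=1$, define the \emph{amplitudes} $a_\sigma$ recursively by
\[
b_\sigma=a_\sigma+\alpha,\qquad u^\sigma=w^\sigma/b_\sigma,\qquad a_{\sigma j}=a_\sigma\,\omega_j(u^\sigma).
\]
The numbers $a_\ell^2$ form a probability distribution on the leaves, and $a_\sigma^2$ is the mass of the leaves beginning with $\sigma$. The amplitude $a_\sigma$ depends only on levels up to $|\sigma|$. For each key $\sigma j$,
\begin{equation}\label{eq:support}
a_{\sigma j}>0\ \Rightarrow\ u_{\sigma j}>\tfrac12,\qquad\quad a_{\sigma(j-1)}>0\ \Rightarrow\ u_{\sigma j}<1.
\end{equation}
For a key $\nu$ at level $i$, put
\[
p_\nu=\sum_{\ell\text{ opens }\nu}a_\ell^2,\qquad P_\nu=\kappa Mp_\nu,\qquad A_\nu=r_i\,a_{\nu^-}^2\gamma(u_\nu),\qquad s_\nu=\kappa(a_{\nu^-}^2+\alpha).
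\]
Then $p_\nu\le a_{\nu^-}^2$ and $|A_\nu|\le|w_\nu|$. Finally, define the $C^\infty$ functions
\[
F_\pm(w)=\sum_{\nu\in\cK}s_\nu\,\rho(\zeta_\nu^\pm),\qquad \zeta_\nu^\pm=\frac{P_\nu\pm A_\nu}{s_\nu}.
\]

The term of $\nu$ is flat near $w_\nu=0$ as long as no leaf of positive amplitude opens $\nu$. When enough mass opens it, the flat region closes and $F_--F_+$ pushes $w_\nu$ upward. The flat regions are very narrow. This lets fine levels unlock coarse ones without creating large derivatives at the fine levels.

We differentiate along a line in $w$ with direction $v$, and denote derivatives by dots. Put $\eta_\sigma=\|v^\sigma\|+2\sqrt k\,|\dot a_\sigma|$ and
\[
E_i=\sum_{|\sigma|=i-1}\eta_\sigma^2,\qquad X_i=\sum_{|\sigma|=i}\dot a_\sigma^2,\qquad Y_i=\sum_{|\sigma|=i}a_\sigma|\ddot a_\sigma|,\qquad E_0=X_0=Y_0=0.
\]

\begin{lemma}\label{lem:amp}
For $1\le i\le n$ and $|\sigma|=i-1$,
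\begin{gather}
X_i\le CE_i,\qquad E_i\le2\|v_{[i]}\|^2+CkE_{i-1},\qquad Y_i\le C\sqrt k\,Y_{i-1}+C_kE_i,\label{eq:rec}\\
\sum_{j=1}^k|\dot A_{\sigma j}|\le3\sqrt k\,r_ia_\sigma\eta_\sigma,\qquad
\sum_{j=1}^k|\ddot A_{\sigma j}|\le C_kr_i\big(\eta_\sigma^2+a_\sigma|\ddot a_\sigma|\big).\label{eq:A}
\end{gather}
Moreover,
\begin{equation}\label{eq:sums}
\sum_ir_i(E_i+X_i+Y_i)\le C_k\sum_ir_i\|v_{[i]}\|^2,\qquad \sum_ir_i^2E_i\le4\sum_ir_i^2\|v_{[i]}\|^2.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $\sigma$. Differentiating $w=bu$ gives $b\dot u=v-\dot au$ and $b\ddot u=-2\dot a\dot u-\ddot au$. The derivatives of $\omega$ and $\gamma$ involve only the set $J$ of coordinates with $|u_l|<2$. Since $\|u_J\|\le2\sqrt k$ and $a\le b$,
\[
a\|\dot u_J\|\le\eta,\qquad a^2\|\ddot u_J\|\le\eta^2+2\sqrt k\,a|\ddot a|.
\]
The product rule applied to $a^2\gamma(u_l)$ now gives \eqref{eq:A}.

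The vector of the amplitudes of the children is $a\omega(u)$. Its first derivative $\dot a\omega+aD\omega[\dot u]$ has norm at most $C\eta$. Its second derivative is
\[
\ddot a\,\omega+2\dot aD\omega[\dot u]+aD^2\omega[\dot u,\dot u]+aD\omega[\ddot u].
\]
By the Cauchy--Schwarz inequality, $\sum_{j=0}^ka_{\sigma j}|\ddot a_{\sigma j}|$ is at most $a$ times the norm of this vector, hence at most $C\sqrt k\,a|\ddot a|+C_k\eta^2$. We sum over $\sigma$ and use $E_i\le2\|v_{[i]}\|^2+8kX_{i-1}$ to obtain \eqref{eq:rec}. To get \eqref{eq:sums}, multiply \eqref{eq:rec} by $r_i$ or $r_i^2$, sum over $i$, and use $Ck\lambda\le1/2$.
\end{proof}

\begin{lemma}\label{lem:deriv}
Let $\nu$ be a key at level $i$ and let $\sigma=\nu^-$. At every $w$,
\begin{equation}\label{eq:first}
\Big|\partial_\nu F_\pm\mp r_i\,\rho'(\zeta_\nu^\pm)\,\chi(u_\nu)\frac{a_\sigma^2}{b_\sigma}\Big|\le\frac{r_ia_\sigma}8.
\end{equation}
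In particular, $|\partial_\nu F_\pm|\le3r_ia_\sigma$ and $\|\nabla_{w_{[i]}}F_\pm\|\le3\sqrt k\,r_i$. For every direction $v$,
\begin{equation}\label{eq:second}
-C_k\sum_ir_i\|v_{[i]}\|^2\le\nabla^2F_\pm[v,v]\le\frac{C_k}{\kappa}\sum_ir_i^2\|v_{[i]}\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Omitting the indices of the summands, we have
\begin{align*}
\dot F_\pm&=\sum\Big[\rho'(\zeta)(\dot P\pm\dot A)+(\rho(\zeta)-\zeta\rho'(\zeta))\,\dot s\Big],\\
\ddot F_\pm&=\sum\Big[\rho'(\zeta)(\ddot P\pm\ddot A)+(\rho(\zeta)-\zeta\rho'(\zeta))\,\ddot s\Big]+\sum\rho''(\zeta)\frac{(\dot P\pm\dot A-\zeta\dot s)^2}{s}.
\end{align*}

\emph{First derivatives.} Let $v$ be the coordinate vector of $\nu$. Only the amplitudes of proper extensions of $\sigma$ vary, and at each level these have squared sum $a_\sigma^2$. By \eqref{eq:rec} and $E_i=1$, we have $E_l\le(Ck)^{l-i}$ for $l\ge i$. Among the terms $A_{\nu'}$ with $|\nu'|\le i$, only $A_\nu$ varies. Its derivative $r_i\chi(u_\nu)a_\sigma^2/b_\sigma$ gives the main term in \eqref{eq:first}. By \eqref{eq:A} and Cauchy--Schwarz,
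\[
\sum_{|\nu'|>i}|\dot A_{\nu'}|\le3\sqrt k\,a_\sigma\sum_{l>i}r_l\sqrt{E_l}\le Ck\lambda\,r_ia_\sigma.
\]
Each leaf opens at most $n$ keys, and $\sqrt{X_l}\le C\lambda^{-(n-i)}=Cr_i/r_n$ for all $l$. Therefore
\[
\sum_{\nu'}\big(|\dot P_{\nu'}|+|\dot s_{\nu'}|\big)\le2\kappa n(M+k)\,a_\sigma\max_l\sqrt{X_l}\le C\lambda\,r_ia_\sigma.
\]
The total error is at most $(C/C_0)r_ia_\sigma$, which proves \eqref{eq:first}.

\emph{Second derivatives.} For a general $v$, we use \eqref{eq:A} and $\kappa Mn\le r_n$ to get
\[
\sum|\ddot A|\le C_k\sum_ir_i(E_i+Y_{i-1}),\qquad
\sum|\ddot P|\le2r_n(X_n+Y_n),\qquad
\sum|\ddot s|\le2k\sum_ir_i(X_i+Y_i).
\]
By \eqref{eq:sums}, the first sum in $\ddot F_\pm$ has absolute value at most $C_k\sum_ir_i\|v_{[i]}\|^2$. The second sum is non-negative, which proves the lower bound in \eqref{eq:second}.

For the upper bound, note that $\dot p_\nu^2\le4p_\nu\sum_{\ell\text{ opens }\nu}\dot a_\ell^2$ and $s_\nu\ge\kappa a_{\nu^-}^2\ge\kappa p_\nu$. Hence
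\[
\sum\frac{\dot P^2}{s}\le4Mr_nX_n,\qquad
\sum\frac{\dot A^2}{s}\le\frac{9k}{\kappa}\sum_ir_i^2E_i,\qquad
\sum\frac{\dot s^2}{s}\le4k\sum_ir_iX_i.
\]
It remains to use \eqref{eq:sums}, the inequality $r_i\le r_i^2/\kappa$, and the fact that $\rho''$ is bounded and supported in $[1,2]$.
\end{proof}

\paragraph{The convex components.}
Let $x=(x_1,\dots,x_n)\in(\R^D)^n$, where $D>|\cK|$ is chosen later. For each level $i$, let $(e_\nu)_{|\nu|=i}$ be an orthonormal family in $\R^D$. Put
\[
y_i=c_ix_i/r_i,\qquad c_1=\sqrt m,\qquad c_2=\dots=c_n=1.
\]
For $R\ge1$, the cutoff $\Pi(y)=\chi(\|y\|/R)\,y$ is the identity on $RB$ and vanishes outside $2RB$. Its first two derivatives are bounded by an absolute constant $C_\Pi\ge1$. We fix $R=1+6C_\Pi\sqrt k$.

Let $\psi$ be the Huber function with $\psi(0)=0$ whose gradient is the projection onto $2RB$. Note that $\Pi=\Pi\circ\nabla\psi$. Define
\begin{gather*}
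w_\nu(x)=\langle e_\nu,\Pi(y_{|\nu|})\rangle,\qquad \Psi(x)=\sum_ir_i\psi(y_i),\\
f_1(x)=K\Psi(x)+F_+(w(x)),\qquad f_2(x)=(K+1)\Psi(x)+F_-(w(x)),
\end{gather*}
with $K$ as in the next lemma. For $S\subset\cK$, let $w^S(x)$ be $w(x)$ with the coordinates outside $S$ set to zero. Let $f_\bullet^S$ be defined like $f_\bullet$, with $w^S$ in place of $w$. It depends only on the directions $(e_\nu)_{\nu\in S}$, and $f_\bullet^{\cK}=f_\bullet$.

\begin{lemma}\label{lem:convex}
There is $K\le C_k$ such that the following statements hold for both components and every $S$.
\begin{itemize}
\item[1.] $f_\bullet^S-24C_\Pi^2\Psi$ is convex. In particular, $f_\bullet^S$ is convex.
\item[2.] $f_\bullet^S$ is $C_k\sqrt m$-Lipschitz, and its gradient is $C_km(2C_0k)^n$-Lipschitz.
\item[3.] $f=f_2-f_1$ satisfies $f(0)-\inf f\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Move $x$ along a line, and let $I=\{i:\|y_i\|<2R\}$. For $i\in I$, the first and second derivatives of $w_{[i]}^S$ have norms at most $C_\Pi\|\dot y_i\|$ and $C_\Pi\|\dot y_i\|^2$. For $i\notin I$ they vanish. By Lemma~\ref{lem:deriv}, the second derivative of $F_\pm\circ w^S$ lies between
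\[
-C_k\sum_{i\in I}r_i\|\dot y_i\|^2\qquad\text{and}\qquad\frac{C_k}{\kappa}\sum_ir_i^2\|\dot y_i\|^2\le\frac{C_km}{\kappa}\|\dot x\|^2.
\]
The function $\Psi$ has a Lipschitz gradient. Almost everywhere on the line, its second derivative lies between $\sum_{i\in I}r_i\|\dot y_i\|^2$ and $\sum_ir_i\|\dot y_i\|^2$. This proves the first statement for a suitable $K\le C_k$. It also gives the smoothness bound, since $\kappa^{-1}=Mn\lambda^{-n-1}\le C_k(2C_0k)^n$.

Next, Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:block}
\|\nabla_{x_i}(F_\pm\circ w^S)\|\le3C_\Pi\sqrt k\,c_i,\qquad \nabla_{x_i}\Psi=c_i\nabla\psi(y_i).
\end{equation}
The Lipschitz bound follows because $\sum_ic_i^2\le m+n\le2km$.

Finally, $f(0)=0$, $\Psi\ge0$, and $|F_--F_+|\le4\sum_\nu|A_\nu|\le8k\sum_ir_i\le1$.
\end{proof}

The next lemma converts Lemma~\ref{lem:counter} into a gradient whose norm is comparable to the Lipschitz constant.

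\begin{lemma}\label{lem:slope}
If $w_{\nu_*}(x)\le1/2$, then $\|\nabla f(x)\|^2\ge m/8$.
\end{lemma}
\begin{proof}
Since $u_{\nu_*}\le1/2$, every leaf of positive amplitude has first digit $0$. Lemma~\ref{lem:counter} and $c_1^2=m$ give $\sum_\nu c_{|\nu|}^2p_\nu\ge m$. Call a key \emph{active} if $P_\nu\ge2s_\nu$. At each level, the inactive keys have total $p_\nu$ at most $2(k+\alpha|\cK|)/M\le4k/M$. As $\sum_ic_i^2\le2km$ and $M=16k^2$, we get
\[
\sum_{\nu\text{ active}}c_{|\nu|}^2\,p_\nu\ge\frac m2.
\]
So it suffices to prove, for each level $i$, that
\begin{equation}\label{eq:level}
\|\nabla_{x_i}f\|^2\ge\frac{c_i^2}4\sum_{\nu\text{ active},\ |\nu|=i}p_\nu.
\end{equation}

If $\|y_i\|\ge R$, then \eqref{eq:block} gives $\|\nabla_{x_i}f\|\ge c_i(R-6C_\Pi\sqrt k)=c_i$. This implies \eqref{eq:level}, because $\sum_{|\nu|=i}p_\nu\le1$.

Now let $\|y_i\|<R$, so that $\Pi$ and $\nabla\psi$ are the identity near $y_i$. Let $\nu$ be an active key at level $i$, and write $a=a_{\nu^-}$, $b=a+\alpha$ and $u=u_\nu$. We have three facts:
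\begin{itemize}
\item $a^2\ge p_\nu\ge2\alpha/M$, and hence $a\ge12\alpha$;
\item $u<1$ by \eqref{eq:support} and $p_\nu>0$, and hence $u-2\chi(u)\le-1$;
\item $\max\{\zeta_\nu^+,\zeta_\nu^-\}\ge2$, and hence $\rho'(\zeta_\nu^+)+\rho'(\zeta_\nu^-)\ge2$.
\end{itemize}
Using \eqref{eq:first} and $a^2/b\ge b-2\alpha$, we obtain
\[
\frac{\langle e_\nu,\nabla_{x_i}f\rangle}{c_i}
=w_\nu+\frac{\partial_\nu F_--\partial_\nu F_+}{r_i}
\le b\big(u-2\chi(u)\big)+4\alpha+\frac a4
\le-a+3\alpha+\frac a4\le-\frac a2.
\]
The vectors $e_\nu$ are orthonormal and $a^2\ge p_\nu$, so \eqref{eq:level} follows.
\end{proof}

\subsection{Complexity analysis}
We now show that one query advances the time by at most $k^{2m}$, whatever the function $q$ is. Put
\[
S_t=\{\nu\in\cK:T(\nu)\le t\,k^{2m}\},\qquad \tau=\kappa\alpha^2/8.
\]
Note that $S_0=\emptyset$. In the next two lemmas, $L$ in Assumption~\ref{asm:dc} is any number that is at least the Lipschitz bound of Lemma~\ref{lem:convex}. Then each $f_\bullet^S+q$ has a unique minimizer.

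\begin{lemma}\label{lem:step}
Let $(f_\bullet,q)$ be a query and let $t\ge1$. Let $z$ minimize $f_\bullet^{S_t}+q$, and for $\nu\notin S_{t-1}$ let $z^\nu$ minimize $f_\bullet^{S_t\setminus\{\nu\}}+q$. Suppose that $|w_\nu(z^\nu)|\le\tau$ for all $\nu\notin S_{t-1}$. Then $f_1=f_1^{S_t}$ and $f_2=f_2^{S_t}$ near $z$. In particular, $z$ minimizes $f_\bullet+q$.
\end{lemma}
\begin{proof}
We first show that, when computed from $w^{S_t}(z)$,
\begin{equation}\label{eq:small}
u_\nu<\tfrac12\qquad\text{for all }\nu\notin S_{t-1}.
\end{equation}
For $\nu\notin S_t$ we have $u_\nu=0$. Let $\nu\in S_t\setminus S_{t-1}$ be at level $i$. Write $\beta=w_\nu(z)$ and $\beta'=w_\nu(z^\nu)$, and let $a$ be the amplitude of $\nu^-$ at $w^{S_t}(z)$.

By the first statement of Lemma~\ref{lem:convex}, each of the two objectives exceeds its minimum by at least $24C_\Pi^2$ times the Bregman distance of $\Psi$ from its minimizer. By \eqref{eq:coco} and $\Pi=\Pi\circ\nabla\psi$, the Bregman distance between $z$ and $z^\nu$, in either order, is at least $r_i(\beta-\beta')^2/(2C_\Pi^2)$. Let $W=f_\bullet^{S_t}-f_\bullet^{S_t\setminus\{\nu\}}$. When we add the two growth inequalities, $q$ cancels and we get
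\[
24r_i(\beta-\beta')^2\le W(z^\nu)-W(z)\le3r_i\big(|\beta'|+a|\beta|\big).
\]
The last step uses $|\partial_\nu F_\pm|\le3r_ia_{\nu^-}$, together with the fact that $a_{\nu^-}\le1$ does not depend on $w_\nu$.

Suppose that $|\beta|\ge(a+\alpha)/2$. Then $a|\beta|\le2\beta^2$, and $|\beta'|\le\alpha^2/8\le\min\{\beta^2/2,|\beta|/4\}$. The display becomes $\frac{27}2\beta^2\le\frac{15}2\beta^2$, a contradiction. This proves \eqref{eq:small}.

For $\nu\notin S_t$ we have $z^\nu=z$, so $|w_\nu(z)|\le\tau<\kappa\alpha$. Choose a neighborhood of $z$ on which these strict bounds and \eqref{eq:small} remain true. There, $\varphi(u_\nu)=0$ for $\nu\notin S_t$, whether $u_\nu$ is computed from $w$ or from $w^{S_t}$. By induction on the level, $w$ and $w^{S_t}$ give the same amplitudes. Hence they give the same terms in $F_\pm$ for all keys in $S_t$.

Now take a leaf $\ell$ of positive amplitude. Either all its digits are $0$, or its time equals that of its longest prefix that is a key. That key belongs to $S_{t-1}$ by \eqref{eq:support} and \eqref{eq:small}. In both cases $T(\ell)\le(t-1)k^{2m}$, so $\ell$ opens only keys in $S_t$. For $\nu\notin S_t$ we therefore have $P_\nu=0$ and $|A_\nu|\le|w_\nu|<\kappa\alpha\le s_\nu$. The term of such a key vanishes for both $w$ and $w^{S_t}$. So the functions agree near $z$, and $z$ is a local, hence global, minimizer of the convex function $f_\bullet+q$.
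\end{proof}

\begin{lemma}\label{lem:hide}
Let $D=|\cK|+\lceil40R^2k^n|\cK|/\tau^2\rceil$. Draw the $n$ orthonormal families independently and uniformly. If a randomized algorithm makes $N<k^{n-2m}$ queries, then its output $\hat x$ satisfies $|w_{\nu_*}(\hat x)|\le\tau$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Consider an auxiliary run in which the $t$th query is answered using $(f_1^{S_t},f_2^{S_t})$. By induction, the $t$th query of this run is a function of the seed and of $(e_\nu)_{\nu\in S_{t-1}}$. So, for $\nu\notin S_{t-1}$, the point $z^\nu$ of Lemma~\ref{lem:step} is a function of the seed and of the directions other than $e_\nu$. Likewise, the output of this run does not use $e_{\nu_*}$, because $T(\nu_*)=k^n>Nk^{2m}$.

Given the seed and the other directions, $e_\nu$ is uniform on the unit sphere of a subspace of dimension at least $D-|\cK|$. Since $\|\Pi\|\le2R$, each of the numbers $w_\nu(z^\nu)$, and also $w_{\nu_*}$ at the output, has second moment at most $4R^2/(D-|\cK|)$. There are at most $N|\cK|+1\le k^n|\cK|$ such numbers. By Markov's inequality and a union bound, they all have absolute value at most $\tau$ with probability at least $9/10$. On this event, Lemma~\ref{lem:step} shows by induction on $t$ that the auxiliary run is the true run.
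\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_*$ with the following property. Let $\theta\in(0,1)$ and $\Lambda=e^{C_*/\theta}$. Let $L,\Delta,\delta,\epsilon>0$ satisfy
\[
\epsilon\le\frac L\Lambda\qquad\text{and}\qquad Q:=\frac{\Delta}{\delta\epsilon}\ge\Lambda.
\]
Then there is a dimension $d\le Q^{C_*}$ such that, for every randomized algorithm making at most $Q^{1-\theta}/\Lambda$ queries, some pair $(f_1,f_2)$ satisfies Assumption~\ref{asm:dc} and the following.
\begin{itemize}
\item[1.] $f_1$ and $f_2$ have $(\epsilon/\delta)$-Lipschitz gradients.
\item[2.] With probability at least $9/10$, every point $x$ within distance $\Delta/(\Lambda\epsilon)$ of the output has $\|\nabla f(x)\|\ge5\epsilon$, and is not weakly $(\delta,\epsilon)$-critical.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $k=\lceil(2eC_0)^{1/\theta}\rceil$. Then $\theta\ln k\ge\ln(2C_0)+1$, and since $2\ln k\le k$,
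\begin{equation}\label{eq:k}
k^{1-2/k}\ge(2C_0k)^{1-\theta}.
\end{equation}
Let $G\le C_k$ be at least $4C_\Pi C_0k$ and at least the constants $C_k$ in the second statement of Lemma~\ref{lem:convex}. Since $k\le e^{O(1/\theta)}$, we can choose $C_*$ so that $\Lambda>225G(2C_0k)^3$. Let $n$ be the largest integer with
\[
225G(2C_0k)^n\le Q.
\]
Then $n\ge2$. Take the instance of Lemma~\ref{lem:hide} and rescale it:
\[
\tilde f_\bullet(x)=\Delta\,f_\bullet\Big(\frac{15\epsilon}{\Delta\sqrt m}\,x\Big).
\]
By Lemma~\ref{lem:convex}, the rescaled components are convex and $15G\epsilon$-Lipschitz, hence $L$-Lipschitz. Their difference $\tilde f$ has gap at most $\Delta$. Their gradients have Lipschitz constant at most $225G(2C_0k)^n\epsilon^2/\Delta\le\epsilon/\delta$. Queries to the rescaled instance correspond one-to-one to queries to the original one. The numbers $n$, $k^n$, $|\cK|$, $R$ and $1/\tau$ are bounded by fixed powers of $Q$, and so is $d=nD$.

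By $m\le n/k+1$, \eqref{eq:k} and the maximality of $n$,
\[
k^{n-2m}\ge\frac{(2C_0k)^{n(1-\theta)}}{k^2}\ge\frac{Q^{1-\theta}}{450\,G\,C_0k^3}>\frac{Q^{1-\theta}}\Lambda.
\]
So Lemma~\ref{lem:hide} applies. By averaging, there is a fixed choice of directions for which its conclusion holds with probability at least $9/10$ over the seed.

Suppose that $|w_{\nu_*}(\hat x)|\le\tau\le1/4$, in the original scale. The function $w_{\nu_*}$ has Lipschitz constant at most $C_\Pi\sqrt m/r_1\le G\sqrt m/4$. Hence $w_{\nu_*}\le1/2$ within distance $1/(G\sqrt m)$ of $\hat x$. By Lemma~\ref{lem:slope}, $\|\nabla f\|\ge\sqrt m/3$ on this ball. After rescaling, $\|\nabla\tilde f\|\ge5\epsilon$ on a ball of radius $\Delta/(15G\epsilon)\ge\Delta/(\Lambda\epsilon)$ around the output.

Finally, every element of $\partial_\delta\tilde f_\bullet(x)$ is within $\epsilon$ of $\nabla\tilde f_\bullet(x)$. A weakly $(\delta,\epsilon)$-critical point would therefore have $\|\nabla\tilde f(x)\|\le3\epsilon$.
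\end{proof}

\begin{remark}
Fix $\theta=1/2$ and any $\epsilon\le L/\Lambda$, and let $\delta\to0$. Theorem~\ref{thm:main} shows that no number of convex subproblems depending only on $L$, $\Delta$ and $\epsilon$ suffices to come within distance $\Delta/(\Lambda\epsilon)$ of an $\epsilon$-critical point. By Ekeland's variational principle, there is always such a point within distance $\Delta/\epsilon$ of the origin. Thus some relaxation is necessary for dimension-free guarantees in the proximal model of \cite{YLY}. This includes allowing the two points $x'$ and $x''$ in the definition of a nearly critical point to differ.
\end{remark}

\section{Outer Function with Easy Proximal Mapping}\label{sec:prox}
We turn to \eqref{eq:comp}. Here the oracle solves a non-convex problem globally, so Theorem~\ref{thm:main} does not apply directly.

\begin{assumption}\label{asm:prox}
The functions and the oracle satisfy the following conditions.
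\begin{itemize}
\item[1.] $h:\R^{2d+1}\to\R$ is $3L$-Lipschitz, $g(x)=(x,0,x)$, and $f=h\circ g$ satisfies $f(0)-\inf f\le\Delta$.
\item[2.] A query at a point $u$ returns either the value and the subdifferential of $h$ at $u$, or the set $\prox_{\mu h}(u)$ for a value $\mu>0$ chosen by the algorithm.
\end{itemize}
\end{assumption}

\subsection{Targeted solution}
\begin{definition}[{\cite{YLY}}]
A point $x$ is \emph{chain-rule $(\delta,\epsilon)$-stationary} if
\[
\dist\big(0,\nabla g(x)^\top\partial_\delta h(g(x))\big)\le\epsilon.
\]
\end{definition}

The smoothing method of \cite{YLY} uses $O(1/(\delta\epsilon^2))$ proximal steps for this target. It is analyzed there for a bounded $g$ and for an $h$ that is bounded below. For a linear $g$, the same descent argument works with the gap of $f$ instead, because the Moreau envelope of $h$ with parameter $\mu$ is within $9L^2\mu/2$ of $h$. It gives $O(L(\Delta+L\delta)/(\delta\epsilon^2))$ steps under Assumption~\ref{asm:prox}. We show that the power of $\delta$ cannot be lowered for all $\epsilon$. We make no claim about the power of $\epsilon$ in this bound.

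\subsection{Reduction and complexity analysis}
The idea is to lift $f_1$ to a convex function that has a subgradient of maximal norm at every point. The proximal mapping of the negative of such a function is just a subgradient step, and so reveals nothing about distant points.

\begin{theorem}\label{thm:prox}
Let $\theta,\Lambda,L,\Delta,\delta,\epsilon,Q$ and $d$ be as in Theorem~\ref{thm:main}. For every randomized algorithm making at most $Q^{1-\theta}/(2\Lambda)$ queries, there is a difference-of-convex function $h$ satisfying Assumption~\ref{asm:prox} for which the following holds. With probability at least $9/10$, no point within distance $\Delta/(\Lambda\epsilon)$ of the output is chain-rule $(\delta,\epsilon)$-stationary.
\end{theorem}
\begin{proof}
Let $(f_1,f_2)$ satisfy Assumption~\ref{asm:dc} and have $(\epsilon/\delta)$-Lipschitz gradients. Define
\[
h_1(u_1,s)=\min_v\big\{f_1(v)+2L\|(u_1-v,s)\|\big\},\qquad h(u_1,s,u_2)=f_2(u_2)-h_1(u_1,s).
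\]
The function $h_1$ is convex and $2L$-Lipschitz. For $s=0$ the minimizer is $v=u_1$. Hence $h\circ g=f_2-f_1$, and $h$ satisfies Assumption~\ref{asm:prox}. For $s\ne0$, the function $q(v)=2L\|(u_1-v,s)\|$ is allowed in Assumption~\ref{asm:dc}. In both cases one query yields $v$, $f_1(v)$ and $\nabla f_1(v)$. By \eqref{eq:marg},
\begin{equation}\label{eq:h1}
\partial h_1(u_1,s)=\big(\{\nabla f_1(v)\}\times\R\big)\cap\partial\big(2L\|\cdot\|\big)(u_1-v,s).
\end{equation}
This set always contains a vector of norm $2L$.

\emph{Simulating the oracle.} Let $\bar u=(u_1,s)$. For every displacement $\eta$,
\[
-h_1(\bar u+\eta)+\frac{\|\eta\|^2}{2\mu}\ge-h_1(\bar u)-2L\|\eta\|+\frac{\|\eta\|^2}{2\mu}\ge-h_1(\bar u)-2\mu L^2.
\]
Equality holds throughout exactly when $\|\eta\|=2\mu L$ and $h_1$ increases at its maximal rate $2L$ along the segment from $\bar u$ to $\bar u+\eta$. This means that $\eta/\mu$ is a subgradient at $\bar u$ of norm $2L$. Therefore
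\[
\prox_{\mu(-h_1)}(\bar u)=\{\bar u+\mu\xi:\xi\in\partial h_1(\bar u),\ \|\xi\|=2L\}.
\]
The function $h$ is separable in $\bar u$ and $u_2$. So each query to $h$ can be answered with one query on $f_1$ and one on $f_2$. The algorithm thus becomes an algorithm for \eqref{eq:dc} with at most $Q^{1-\theta}/\Lambda$ queries, and we take $(f_1,f_2)$ from Theorem~\ref{thm:main}.

\emph{Comparing the targets.} By \eqref{eq:h1} and $\|\nabla f_1(v)\|\le L$, we have $2\|u_1-v\|\le\|(u_1-v,s)\|$, so $\|u_1-v\|\le|s|$. If $(u_1,s,u_2)$ is within $\delta$ of $g(x)$, then $\|v-x\|\le2\delta$ and $\|u_2-x\|\le\delta$. For every subgradient $\xi$ of $h$ at this point, the vector
\[
\nabla g(x)^\top\xi=\nabla f_2(u_2)-\nabla f_1(v)
\]
is therefore within $3\epsilon$ of $\nabla f(x)$. The same is true of convex combinations of such vectors. A chain-rule $(\delta,\epsilon)$-stationary point thus has $\|\nabla f(x)\|\le4\epsilon$, and Theorem~\ref{thm:main} excludes such points from the ball around the output.
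\end{proof}

\end{document}
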